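# A Short Proof of the Guaranteed Risk of the Isotropic Kernel Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short and elementary proof is given of the guaranteed risk established by Guermeur and Wicker for the isotropic kernel machine. A stereographic projection and the binomial series handle all the centers and all the exponents at once, without covering numbers, combinatorial dimensions or chaining. The resulting bound implies the original one for every sample size $m$, and improves its convergence rate from $(\ln(m)/m)^{1/4}$ to $m^{-1/2}$.

*AMS (2000) subject classification.* Primary 62H30; Secondary 68Q32.

*Keywords and phrases.* Isotropic kernel machine, Rademacher complexity, stereographic projection.

## 1 Introduction

The isotropic kernel machine (IKM) of Guermeur and Wicker (2025) is a multi-class classifier that scores each category by means of the $p$-th power of the distance to a center in a reproducing kernel Hilbert space (RKHS). The exponent $p\in[1,2]$ is learned together with the centers. The main theoretical result on this machine is a guaranteed risk, i.e., a bound on the probability of error that holds uniformly over all the parameters (their Theorem 1 combined with their Lemma 1). Standard margin theory (Koltchinskii and Panchenko 2002; Mohri et al. 2018) reduces it to the estimation of one Rademacher complexity. Two obstacles then appear: the map $t\mapsto t^{p/2}$ is not Lipschitz at the origin when $p<2$, and the supremum ranges over a continuum of exponents. The original proof overcomes them with seven technical lemmas, the entropy theorem of Mendelson and Vershynin (2003) and chaining (Dudley 1967).

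This article shows that one classical identity removes both obstacles. After stereographic projection, a squared distance is a product of three simple factors. Its powers then expand into series whose coefficients have a summable majorant independent of $p$, and each term is bounded by the Cauchy-Schwarz inequality, as for a linear classifier. The hypotheses are unchanged, and the conclusion is stronger.

Section 2 recalls the machine. Section 3 states the guaranteed risk, and Section 4 compares the bound and its proof with earlier work. Section 5 concludes. The proofs are given in the appendices, and the whole of the new argument is in Appendices B and C.

## 2 The Machine

The setting and notation are those of Guermeur and Wicker (2025).

**2.1 Theoretical Framework** Let $\mathcal X$ be the description space and $\mathcal Y=\{1,\dots,C\}$, with $C\geqslant 2$, the set of categories. A random pair $Z=(X,Y)$ follows an arbitrary probability measure $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$, and the learner observes $m$ independent copies $Z_1,\dots,Z_m$ of it. As usual, the functions and suprema under consideration are assumed to be measurable.

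**2.2 Function Class and Margin Loss** Let $\kappa$ be a real-valued kernel on $\mathcal X$, with RKHS $\mathbf H_\kappa$, and write $\kappa_x=\kappa(x,\cdot)$. Norms and inner products are those of the Hilbert space to which their arguments belong.

**Definition 1** (Function classes) For $p\in[1,2]$, the class $\mathcal H_p$ consists of the functions
$$x\mapsto R-a\,\|O-\kappa_x\|^p,\qquad O\in\mathbf H_\kappa,\quad R\geqslant0,\quad a>0 .$$
The IKM selects its function in $\mathcal H=\bigcup_{p\in[1,2]}\mathcal H_p^C$.

A description is assigned to the category with the highest score, and a tie counts as an error.

**Definition 2** (Margin and margin loss) For $g:\mathcal X\to\mathbb R^C$ and $\gamma\in(0,1]$, set
$$\rho_g(x,y)=\frac12\Big(g_y(x)-\max_{k\neq y}g_k(x)\Big),\qquad \phi_{2,\gamma}(t)=\min\Big\{1,\Big(1-\frac t\gamma\Big)_+\Big\},$$
where $(\cdot)_+$ is the positive part.

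## 3 Guarantees on the Generalization Error

**3.1 Risks and Capacity** The guaranteed risk relates the following three quantities.

**Definition 3** (Risk and empirical margin risk) For $g:\mathcal X\to\mathbb R^C$,
$$L(g)=P\big(\rho_g(Z)\leqslant0\big),\qquad L_{\gamma,m}(g)=\frac1m\sum_{i=1}^m\phi_{2,\gamma}\circ\rho_g(Z_i).$$

**Definition 4** (Rademacher complexity) Let $\mathcal F$ be a nonempty class of real-valued functions, let $t_1,\dots,t_n$ be points of their domain, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Set
$$\hat R_n(\mathcal F)=\mathbb E_{\boldsymbol\sigma}\Big[\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(t_i)\Big].$$
Its expectation, when the points are drawn independently from the distribution of the data, is denoted by $R_n(\mathcal F)$.

The link between them is a textbook inequality (Theorem 9.2 in Mohri et al., 2018). With $\mathcal F=\bigcup_{p\in[1,2]}\mathcal H_p$ and $\mathcal G=\mathcal H$, it is Theorem 1 of Guermeur and Wicker (2025). For completeness, Appendix A derives it by the method of Maurer (2016).

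**Theorem 1** *Let $\mathcal F$ be a class of real-valued functions on $\mathcal X$ and let $\mathcal G\subset\mathcal F^C$ be nonempty. Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\sup_{g\in\mathcal G}\big(L(g)-L_{\gamma,m}(g)\big)\leqslant\frac{2C}{\gamma}R_m(\mathcal F)+\sqrt{\frac{\ln(1/\delta)}{2m}} .$$

**3.2 Guaranteed Risk** From now on, the kernel and the classes $\mathcal H_p$ are subject to the same restrictions as in the original result.

**Hypothesis 1** *For all $x\in\mathcal X$, $\|\kappa_x\|\leqslant\frac12$. The parameters satisfy $\|O\|\leqslant\frac12$, $R\leqslant1$ and $a\leqslant\Lambda$, for a given $\Lambda>0$.*

The difficulty lies in the following estimate, which replaces Lemma 1 of Guermeur and Wicker (2025).

**Lemma 1** *Under Hypothesis 1, for every $n\geqslant1$ and all $x_1,\dots,x_n\in\mathcal X$,*
$$\hat R_n\Big(\bigcup_{p\in[1,2]}\mathcal H_p\Big)\leqslant\frac1{2\sqrt n}+\frac{4\Lambda}{\sqrt n}. \tag{1}$$
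*The same bound therefore holds for $R_n\big(\bigcup_{p\in[1,2]}\mathcal H_p\big)$.*

Inserting Lemma 1 into Theorem 1 gives the main result.

**Theorem 2** (Guaranteed risk) *Assume Hypothesis 1, and fix $m\geqslant1$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}\big(L(h)-L_{\gamma,m}(h)\big)\leqslant\frac{C\,(1+8\Lambda)}{\gamma\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}} .$$

## 4 Comparative Study

**4.1 Comparison of the Bounds** For $n\geqslant2$, the upper bound of Guermeur and Wicker (2025) on $R_n\big(\bigcup_{p\in[1,2]}\mathcal H_p\big)$ is
$$\frac1{2\sqrt n}+2\Lambda\Big(\frac{\log_2n}{n}\Big)^{\frac14}\left[1+\frac K{\sqrt{\log_2n}}\sqrt{\ln\bigg(10\Big(\frac n{\log_2n}\Big)^{\frac14}\bigg)}\right], \tag{2}$$
with $K=138240$. Since $1\leqslant\log_2n\leqslant n$, the last square root exceeds 1. The second term of Eq. 2 is thus at least
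$$\frac{2K\Lambda}{(n\log_2n)^{1/4}}\geqslant\frac{2K\Lambda}{\sqrt n}>\frac{4\Lambda}{\sqrt n}.$$
Hence Lemma 1 implies their Lemma 1, and Theorem 2 implies their guaranteed risk, constants included. Theorem 2 also covers their remark that the exponent of the rate improves to $p_0/4$ when $p$ is restricted to $[p_0,2]$, since it gives the exponent $1/2$ without restriction.

The order of Eq. 1 cannot be improved, in $n$ or in $\Lambda$, even for a single exponent.

**Proposition 1** *Assume Hypothesis 1, with $\|\kappa_x\|=\frac12$ for all $x$ (as for a rescaled Gaussian kernel). Then for all $p\in[1,2]$ and $n\geqslant1$,*
$$R_n(\mathcal H_p)\geqslant\frac{4+\Lambda}{8\sqrt{3n}} .$$

**4.2 Comparison of the Proofs** The original proof is the only one we know of that covers all the exponents simultaneously. It first obtains a Rademacher bound of order $n^{-p/4}$ for each $p$, from an approximate contraction lemma. That bound is converted into a bound on the fat-shattering dimension, and then into a bound on covering numbers by the theorem of Mendelson and Vershynin (2003). The covers are merged along a grid of exponents, and chaining leads back to a Rademacher complexity. None of these steps is used here. Only the elementary treatment of the offset $R$ is retained.

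For a *fixed* exponent, better rates were already available. Bucarelli et al. (2023) obtain $n^{-1/2}$ up to logarithmic factors for integer powers of Euclidean distances, by terminal embeddings and chaining. The embedding theorem of Schoenberg (1938) provides a map $\Phi_p$ into a Hilbert space such that $\|u-v\|^p=\|\Phi_p(u)-\Phi_p(v)\|^2$, which reduces a given $p$ to the case $p=2$. This device is familiar in learning theory (Hein et al. 2005; Sejdinovic et al. 2013). Ivanov et al. (2026), whose approach is the closest to ours, use it to linearize distances and bound their signed sums. We therefore claim no novelty for the order $n^{-1/2}$ at fixed $p$. However, $\Phi_p$ varies with $p$, so this route needs a further argument for the supremum over a family of kernels, such as a bound on a Rademacher chaos (Ying and Campbell 2009). The feature maps of Appendix C do not depend on $p$, so neither the embedding theorem nor that further argument is needed.

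The ingredients of our proof are classical. Equation 5 below is the formula for the chordal distance (see Thordsen and Schubert, 2024, for such embeddings in data analysis). The use of power series in an inner product as kernels goes back to Schoenberg (1942), and Shalev-Shwartz et al. (2011) used such series to place a nonlinear class in a single linear one. The bound on each term is the usual one for kernel classes (Lemma 22 in Bartlett and Mendelson, 2002). The contribution is to combine them with a majorant that is uniform in $p$.

## 5 Conclusions

The guaranteed risk of the IKM follows from the standard margin inequality and one power series expansion. This gives the rate $m^{-1/2}$ with small explicit constants. For the kernels of Proposition 1, learning the exponent increases the Rademacher complexity by at most an absolute factor. We have not tried to improve the linear dependence on $C$, which comes from Theorem 1.

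## Appendix A: Proof of Theorem 1

We use one external result, the standard consequence of McDiarmid's inequality and symmetrization (Theorem 3.3 in Mohri et al., 2018). If $\mathcal L$ is a class of functions from $\mathcal Z$ into $[0,1]$, then with probability at least $1-\delta$,
$$\sup_{\ell\in\mathcal L}\Big(\mathbb E\,\ell(Z)-\frac1m\sum_{i=1}^m\ell(Z_i)\Big)\leqslant2R_m(\mathcal L)+\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{3}$$
The rest is the replacement argument of Maurer (2016), written for the maximum norm.

*Proof* Let $\ell_g=\phi_{2,\gamma}\circ\rho_g$ and $\mathcal L=\{\ell_g:g\in\mathcal G\}$. Since $L(g)\leqslant\mathbb E\,\ell_g(Z)$, by Eq. 3 it suffices to show that $\hat R_m(\mathcal L)\leqslant\frac C\gamma\hat R_m(\mathcal F)$ on every sample.

Let $\boldsymbol\epsilon$ be uniform on $\{-1,1\}^C$. For $w\in\mathbb R^C$, we have $|w_k|=|\mathbb E[\epsilon_k\langle\boldsymbol\epsilon,w\rangle]|\leqslant\mathbb E|\langle\boldsymbol\epsilon,w\rangle|$. Hence, for $z=(x,y)$,
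$$\ell_g(z)-\ell_{g'}(z)\leqslant\frac1\gamma\max_k|g_k(x)-g'_k(x)|\leqslant\frac1\gamma\,\mathbb E\,|\langle\boldsymbol\epsilon,g(x)-g'(x)\rangle| .$$
So for any $U:\mathcal G\to\mathbb R$ and a uniform sign $\sigma$, with suprema allowed to equal $+\infty$,
$$\begin{aligned}
2\,\mathbb E_\sigma\sup_g\{U(g)+\sigma\ell_g(z)\}
&=\sup_{g,g'}\{U(g)+U(g')+\ell_g(z)-\ell_{g'}(z)\}\\
&\leqslant\mathbb E_{\boldsymbol\epsilon}\sup_{g,g'}\big\{U(g)+U(g')+\gamma^{-1}|\langle\boldsymbol\epsilon,g(x)-g'(x)\rangle|\big\}\\
&=2\,\mathbb E_{\boldsymbol\epsilon}\sup_g\big\{U(g)+\gamma^{-1}\langle\boldsymbol\epsilon,g(x)\rangle\big\}.
\end{aligned}$$
The last step drops the absolute value by the symmetry between $g$ and $g'$, and uses that $-\boldsymbol\epsilon$ is distributed as $\boldsymbol\epsilon$. Applying this inequality to $z_1,\dots,z_m$ in turn, each time conditionally on the other signs, gives
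$$m\hat R_m(\mathcal L)\leqslant\frac1\gamma\,\mathbb E\sup_{g\in\mathcal G}\sum_{k=1}^C\sum_{i=1}^m\epsilon_{ik}\,g_k(x_i)\leqslant\frac C\gamma\,m\hat R_m(\mathcal F),$$
where the $\epsilon_{ik}$ are independent uniform signs. ∎

## Appendix B: Technical Lemma

Uniformity in the exponent comes from a property of the binomial coefficients.

**Lemma 2** *There are numbers $b_l\in[0,1]$ with $\sum_{l\geqslant0}b_l\leqslant3$ such that $\big|\binom\beta l\big|\leqslant b_l$ for all $\beta\in[\frac12,1]$ and $l\geqslant0$. For these $\beta$, the expansion $(1+t)^\beta=\sum_{l\geqslant0}\binom\beta lt^l$ holds on the closed interval $[-1,1]$ and converges absolutely.*

*Proof* Let $q_l=\prod_{r=1}^l\big(1-\frac1{2r}\big)$, with $q_0=1$. Set $b_0=1$ and $b_l=q_{l-1}/l$ for $l\geqslant1$. Then for $l\geqslant1$,
$$\Big|\binom\beta l\Big|=\frac\beta l\prod_{r=1}^{l-1}\Big(1-\frac\beta r\Big)\leqslant b_l=2(q_{l-1}-q_l),$$
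and telescoping gives $\sum_{l\geqslant1}b_l\leqslant2$. The binomial series thus converges absolutely and uniformly on $[-1,1]$, and the expansion extends from $(-1,1)$ by continuity. ∎

## Appendix C: Proof of Lemma 1

*Proof* For vectors $w_1,\dots,w_n$ of a Hilbert space, Jensen's inequality gives
$$\mathbb E_{\boldsymbol\sigma}\Big\|\sum_{i=1}^n\sigma_iw_i\Big\|\leqslant\Big(\mathbb E_{\boldsymbol\sigma}\Big\|\sum_{i=1}^n\sigma_iw_i\Big\|^2\Big)^{\frac12}=\Big(\sum_{i=1}^n\|w_i\|^2\Big)^{\frac12}. \tag{4}$$

Let $s:\mathbf H_\kappa\to\mathbf H_\kappa\oplus\mathbb R$ be the inverse stereographic projection,
$$s(u)=\frac{\big(2u,\;1-\|u\|^2\big)}{1+\|u\|^2}.$$
Since $(1+\|u\|^2)(1+\|v\|^2)-(1-\|u\|^2)(1-\|v\|^2)-4\langle u,v\rangle=2\|u-v\|^2$, we have
$$\|u-v\|^2=\frac{1+\|u\|^2}{2}\,\big(1+\|v\|^2\big)\,\big(1-\langle s(u),s(v)\rangle\big). \tag{5}$$
Taking $v=u$ shows that $\|s(u)\|=1$.

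Recall that Hilbert tensor powers satisfy $\langle w^{\otimes l},w'^{\otimes l}\rangle=\langle w,w'\rangle^l$. With all zeroth powers equal to 1, define the random vectors
$$S_{j,l}=\sum_{i=1}^n\sigma_i\,\|\kappa_{x_i}\|^{2j}\,s(\kappa_{x_i})^{\otimes l},\qquad j,l\geqslant0 .$$
By Eq. 4 and Hypothesis 1, $\mathbb E_{\boldsymbol\sigma}\|S_{j,l}\|\leqslant4^{-j}\sqrt n$.

Let $h\in\bigcup_{p\in[1,2]}\mathcal H_p$ have parameters $(p,O,R,a)$. Take $u=O$ and $v=\kappa_{x_i}$ in Eq. 5, raise both sides to the power $p/2$, and expand the last two factors by Lemma 2. Multiplying by $\sigma_i$ and summing over $i$ gives
$$\sum_{i=1}^n\sigma_i\|O-\kappa_{x_i}\|^p=\Big(\frac{1+\|O\|^2}2\Big)^{\frac p2}\sum_{j,l\geqslant0}(-1)^l\binom{p/2}{j}\binom{p/2}{l}\big\langle s(O)^{\otimes l},S_{j,l}\big\rangle .$$
The leading factor is at most 1. The two binomial coefficients are at most 1 and $b_l$ in absolute value, and $s(O)^{\otimes l}$ is a unit vector. By the Cauchy-Schwarz inequality,
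$$\sum_{i=1}^n\sigma_ih(x_i)\leqslant\Big(\sum_{i=1}^n\sigma_i\Big)_++\Lambda\sum_{j,l\geqslant0}b_l\,\|S_{j,l}\| .$$
The right-hand side does not depend on $h$. By symmetry and Eq. 4, its first term has expectation $\frac12\mathbb E_{\boldsymbol\sigma}|\sum_i\sigma_i|\leqslant\frac12\sqrt n$. Taking the supremum over $h$ and then the expectation yields
$$n\,\hat R_n\Big(\bigcup_{p\in[1,2]}\mathcal H_p\Big)\leqslant\frac{\sqrt n}2+\Lambda\sqrt n\sum_{j\geqslant0}4^{-j}\sum_{l\geqslant0}b_l\leqslant\frac{\sqrt n}2+4\Lambda\sqrt n ,$$
which is Eq. 1. ∎

## Appendix D: Proof of Proposition 1

*Proof* The functions of $\mathcal H_p$ with $O=0$ are the constants $R-2^{-p}a$, and these cover the interval $[-\Lambda/4,1)$. Writing $S=\sum_{i=1}^n\sigma_i$, we get on every sample
$$n\hat R_n(\mathcal H_p)\geqslant\mathbb E\,(S)_++\frac\Lambda4\,\mathbb E\,(-S)_+=\frac{4+\Lambda}8\,\mathbb E|S| .$$
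Since $\mathbb ES^2=n$ and $\mathbb ES^4\leqslant3n^2$, Hölder's inequality gives $\mathbb E|S|\geqslant(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\geqslant\sqrt{n/3}$. ∎
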